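\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}

\title{\bf The least attainable bias of nonnegative shape estimators
for a weighted exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the bias of a nonnegative estimator of the shape parameter can be
reduced in the weighted exponential family of Vila, Nakano and Saulo, which contains the
weighted Lindley distribution. In contrast with the gamma model, no nonnegative estimator is
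unbiased, whatever the sample size $n$. On a fixed nondegenerate compact rectangle of shapes
and rates, with rates in $[\lambda_1,\lambda_2]$, the least worst-case bias is
\[
\exp\big\{-[\gamma_*\lambda_1K(\lambda_1/\lambda_2)+o(1)]\,n^{5/2}\big\},
\]
where $K$ is the complete elliptic integral of the first kind and $\gamma_*$ is an explicit
absolute constant. The positive part of the minimum variance unbiased estimator misses this
exponent by a factor larger than $\pi/2$. When all positive shapes and rates are allowed, the
least worst-case bias has exact order $n^{-1/2}$.
\end{abstract}

\section{Introduction}

This work concerns the limits of bias reduction for the shape parameter $\mu$ of the densities
\begin{align}\label{pdf}
f(x;\mu,\sigma)
=\frac{(\mu\sigma)^{\mu+1}}{(\sigma+\delta_{ab})\Gamma(\mu+1)}\,
[1+\delta_{ab}T(x)]\,\frac{|T'(x)|}{T(x)}\,
\exp\{-\mu\sigma T(x)+\mu\log T(x)\},\quad x\in D,
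\end{align}
introduced by \citet{VNS}. Here $\mu,\sigma>0$, the generator $T$ is a known, strictly
monotone, twice differentiable map of an interval $D$ onto $(0,\infty)$, and $\delta_{ab}$ is
the Kronecker delta. We write $\lambda=\mu\sigma$ for the rate. If $X$ has density
\eqref{pdf} and $a\ne b$, then $T(X)$ is gamma with shape $\mu$ and rate $\lambda$. If $a=b$,
which we call the weighted case, then $T(X)$ has the weighted Lindley distribution of
\citet{Ghitany}, a mixture of gamma laws with shapes $\mu$ and $\mu+1$.

An estimate of $\mu$ should not be negative. For a sample of size $n$ and a set $\Theta$ of
pairs $(\mu,\lambda)$, we therefore study
\begin{align*}
\cB_n(\Theta)=\inf_{\widehat\mu\geqslant0}\ \sup_{(\mu,\lambda)\in\Theta}
\big|\E_{\mu,\lambda}(\widehat\mu)-\mu\big|.
\end{align*}
The infimum is over all nonnegative estimators. They may depend on $\Theta$ and need not have a
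closed form. Requiring $\widehat\mu>0$ gives the same quantity, since a small constant can
always be added. Table \ref{tab} shows the values obtained below.

\begin{table}[ht]
\caption{The least bias $\cB_n(\Theta)$. The rectangle is fixed, with
$0<\mu_1<\mu_2<\infty$ and $0<\lambda_1<\lambda_2<\infty$, and $\gamma_*$ is defined in
\eqref{gamma}.}\label{tab}
\vspace{0.15cm}
\centering
\small
\begin{tabular}{llll}
\hline
Case & $\Theta$ & $\cB_n(\Theta)$ & Source\\
\hline
$a\neq b$ & any & $0$ for $n\geqslant4$ & \citet{Papadatos}\\[1ex]
$a=b$ & $(0,\infty)^2$ & of exact order $n^{-1/2}$ & Theorem \ref{thm:global}\\[1ex]
$a=b$ & $[\mu_1,\mu_2]\times[\lambda_1,\lambda_2]$ &
$\exp\{-[\gamma_*\lambda_1K(\lambda_1/\lambda_2)+o(1)]n^{5/2}\}$ & Theorem \ref{thm:main}\\
\hline
\end{tabular}
\end{table}

Several estimators and bias corrections are available for these models. Following the method
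of \citet{YeChen}, closed-form estimators were derived by \citet{KimJang} for the weighted
Lindley distribution and by \citet{VNS} for general $T$. The latter paper and
\citet{VilaSaulo} add a bootstrap correction, whose bias they assess by simulation.
\citet{WangWang} correct the weighted Lindley maximum likelihood estimator to second order,
that is, up to a bias $O(n^{-2})$. The work closest to ours is \citet{Papadatos}, who finds
the uniformly minimum variance unbiased estimator (UMVUE) of the gamma shape and shows that it
is positive. Conflicts between unbiasedness and a range restriction are known in other models;
see \citet{Hoeffding} and \citet{JacobThiery}, and see \citet{Hartung} for nonnegative minimum
bias estimation of variance components. We know of no earlier lower bound for the bias in
\eqref{pdf}, and of no earlier nonnegative estimator with exponentially small bias in the
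weighted case.

The exponent $5/2$ has a simple explanation. When $S=\sum_iT(X_i)$ is very large, the data
resemble a gamma sample with shape $\mu+1$. The UMVUE of $\mu$ then behaves like a gamma shape
estimate minus one, and fluctuations of order $n^{-1/2}$ can make it negative. The other
mixture component adds a positive term of order $n^2/S$, and the two effects balance at
$S\asymp n^{5/2}$. The elliptic integral measures how much of the negative part can be
compensated by changing the estimator at smaller values of $S$.

Section \ref{sec:rep} gives the law of the sufficient statistic. In Section
\ref{sec:unbiased} we find the UMVUE, locate its negative values and treat the full parameter
space. Section \ref{sec:main} contains the matching lower and upper bounds on rectangles, and
Section \ref{sec:examples} applies the results to particular distributions.

\section{A representation of the weighted exponential family}\label{sec:rep}

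Unless stated otherwise, $a=b$ and $n\geqslant6$. The positive constants $c,C$, and those
implied by $O(\cdot)$ and $\asymp$, may depend on quantities fixed in a statement or proof,
but never on $n$ or on the large parameter $\tau$ used later. We write
$x^\pm=\max(\pm x,0)$ and $Ih(x)=\int_{-\infty}^xh$. The standard normal density is $\varphi$,
and $\psi^{(m)}$ is the polygamma function of order $m$.

The variables $Z_i=T(X_i)$ have density $(1+t)t^{\mu-1}e^{-\lambda t}/J(\mu,\lambda)$, $t>0$,
where
\begin{align}\label{J}
J(\mu,\lambda)=\Gamma(\mu+1)\lambda^{-\mu-1}(1+\lambda/\mu).
\end{align}
Thus the problem does not depend on $T$. Put
\[
S=\sum_{i=1}^nZ_i,\qquad L=\sum_{i=1}^n\log Z_i,\qquad W=n\log(S/n)-L .
\]
The pair $(S,L)$ is complete and sufficient, and $W>0$ almost surely. The letters $s,\ell,w$
are always linked by $w=n\log(s/n)-\ell$.

Let $g$, $m_n$ and $v_n$ be the density, mean and variance that $W$ would have if the $Z_i$
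were standard exponential. This law was studied by \citet{Glaser}. We set $g=0$ on
$(-\infty,0]$, and
\[
\widetilde g(x)=\sqrt{v_n}\,g(m_n+x\sqrt{v_n}),\qquad \nu=(n-1)/2 .
\]

\begin{lemma}\label{lem:g}
\begin{enumerate}
\item[(a)] $g$ is the convolution of the gamma density with shape $\nu$ and rate $1$ and a
probability measure on $[0,\infty)$. Moreover, $g>0$ on $(0,\infty)$ and
$Ig(1)\geqslant e^{-Cn\log n}$.
\item[(b)] $g\in C^1(\mathbb R)$, $|g|+|g'|\leqslant C$, $\nu\leqslant m_n\leqslant2\nu$ and
$v_n\sim(\pi^2/6-1)n$. Also $\widetilde g\to\varphi$ and $\widetilde g'\to\varphi'$ uniformly.
For each $j\geqslant1$, $I^j\widetilde g(x)\leqslant e^{x+1/2}$ and
$I^j\widetilde g\to I^j\varphi$ locally uniformly.
\item[(c)] $g$ is unimodal. For large $n$, its modes exceed $m_n-\sqrt{v_n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For exponential data, $(Z_i/S)_i$ is uniform on the simplex. By Dirichlet's integral and
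Gauss's multiplication formula, the Laplace transform of $g$ is
\begin{align}\label{G}
G(z)=\frac{n^{nz}\Gamma(n)\Gamma(z+1)^n}{\Gamma(nz+n)}
=\prod_{j=1}^{n-1}\frac{\Gamma(z+1)\Gamma(1+j/n)}{\Gamma(z+1+j/n)} .
\end{align}
The integral formula for differences of $\psi^{(0)}$ gives
\[
G(z)=\exp\Big\{-\int_0^\infty(1-e^{-zt})\frac{k(t)}t\,dt\Big\},\qquad
k(t)=\sum_{j=1}^{n-1}\frac{1-e^{-jt/n}}{e^t-1}.
\]
For $0<y<1$ we have $y\leqslant(1-e^{-yt})/(1-e^{-t})\leqslant\min\{1,y(1+t)\}$. Hence
\[
\nu e^{-t}\leqslant k(t)\leqslant\nu e^{-t}\min\{2,1+t\}.
\]
The L\'evy density $k(t)/t$ is therefore that of the gamma law in (a), plus a nonnegative
function with integral at most $\nu$. The corresponding compound Poisson law has mass at least
$e^{-\nu}$ at zero. Thus $g(w)\geqslant e^{-\nu}w^{\nu-1}e^{-w}/\Gamma(\nu)$, and (a) follows.

By (a), $|G(i\omega)|\leqslant(1+\omega^2)^{-\nu/2}$ with $\nu\geqslant5/2$. Fourier inversion
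gives the smoothness and boundedness of $g$ and $g'$. The first three cumulants are
\[
m_n=\int k\in[\nu,2\nu],\qquad
v_n=\int tk=n\psi^{(1)}(1)-n^2\psi^{(1)}(n)\leqslant2\nu,\qquad
\int t^2k\leqslant4\nu .
\]
So $v_n\sim(\pi^2/6-1)n$, and the logarithm of the characteristic function of $\widetilde g$
is $-\omega^2/2+O(|\omega|^3n^{-1/2})$. This characteristic function is dominated by
\[
(1+\omega^2/(2\nu))^{-\nu/2}\leqslant(1+\omega^2/5)^{-5/4},
\]
which remains integrable after multiplication by $|\omega|$. This proves the uniform
convergence of $\widetilde g$ and $\widetilde g'$. The inequality $e^{-y}-1+y\leqslant y^2/2$,
$y\geqslant0$, gives $\int e^{-x}\widetilde g(x)\,dx\leqslant e^{1/2}$. Hence
$I^j\widetilde g(x)\leqslant e^{x+1/2}$ for $j=1$, and by integration for all $j\geqslant1$.
Convergence of $I^j\widetilde g$ follows from Scheff\'e's lemma for $j=1$, and then by
induction and dominated convergence.

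Each term of $k$ is the product of the positive decreasing functions $(1-e^{-jt/n})/t$ and
$t/(e^t-1)$. An infinitely divisible law with L\'evy density $k(t)/t$ on $(0,\infty)$ and $k$
decreasing is self-decomposable, and every self-decomposable law is unimodal
\citep{Yamazato}. Finally, $\widetilde g'(-1)\to\varphi'(-1)>0$, which locates the modes.
\end{proof}

Let $N_s$ be binomial with $n$ trials and success probability $p=n/(n+s)$. Define $q_j(s)$ by
\[
\sum_{j=0}^{n-1}q_j(s)u^j=\E\prod_{i=1}^{N_s}\big[1+(1-i/n)u\big].
\]
Then $q_0=1$. Since $N_s$ decreases stochastically in $s$, each $q_j(s)$ is nonincreasing in
$s$. Keeping only the event $N_s=j$ for the lower bound, and using $\E\binom{N_s}j=\binom njp^j$
for the upper bound, we get
\begin{align}\label{q}
\binom njp^j(1-p)^n\prod_{i=1}^j(1-i/n)\leqslant q_j(s)\leqslant\binom njp^j .
\end{align}
Also $q_1(s)\geqslant(1-1/n)\Prob(N_s\geqslant1)\geqslant1/(n+s)$. Put
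\begin{align*}
A(s)&=\frac{(s+n)^n}{s\,\Gamma(n)},\qquad H(s,w)=\sum_{j=0}^{n-1}q_j(s)I^jg(w),\\
R(s,w)&=\frac{\partial H}{\partial w}=g'(w)+\sum_{j=1}^{n-1}q_j(s)I^{j-1}g(w).
\end{align*}

\begin{proposition}\label{prop:density}
The density of $(S,L)$ is $J(\mu,\lambda)^{-n}e^{\mu\ell-\lambda s}A(s)H(s,w)$.
\end{proposition}

\begin{proof}
Write $t_i=sy_i$, with $y$ in the simplex. The measure $\prod_i(1+t_i)\,dt_i/t_i$ becomes
$s^{-1}ds\prod_i(1+sy_i)y_i^{-1}\,dy$, and $e^{-w}=\prod_i(ny_i)$. For fixed $s$ and $z>0$,
Dirichlet's integral and \eqref{G} give
\begin{align*}
\int e^{-zw}\prod_{i=1}^n\frac{1+sy_i}{y_i}\,dy
&=n^{nz}\sum_{r=0}^n\binom nrs^{n-r}\frac{\Gamma(z)^r\Gamma(z+1)^{n-r}}{\Gamma(nz+n-r)}\\
&=\frac{G(z)}{\Gamma(n)}\sum_{r=0}^n\binom nrs^{n-r}n^r\prod_{i=1}^r\Big(1+\frac{1-i/n}z\Big)
=sA(s)\sum_jq_j(s)\frac{G(z)}{z^j}.
\end{align*}
Now $G(z)/z^j$ is the Laplace transform of $I^jg$, and $(s,w)\mapsto(s,\ell)$ has unit
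Jacobian in absolute value.
\end{proof}

We shall use the following bounds. They follow from Lemma \ref{lem:g}, the bounds on $q_j$ and
the inequality $A(s)\geqslant s+n$. For fixed $\mu>0$ and all $s>0$,
\begin{align}\label{crude}
R\geqslant-C,\qquad
\int_0^\infty e^{-\mu w}|R(s,w)|\,dw\leqslant e^{Cn},\qquad
AH\geqslant Ig(1)\geqslant e^{-Cn\log n}\ \text{ for } w\geqslant1 .
\end{align}
Markov's inequality gives, for $0<\lambda'<\lambda$,
\begin{align}\label{tail}
\Prob_{\mu,\lambda}(S>x)\leqslant e^{-\lambda'x}\,[J(\mu,\lambda-\lambda')/J(\mu,\lambda)]^n .
\end{align}

\section{The unbiased estimator}\label{sec:unbiased}

\subsection{Case $a=b$}

As in the gamma case \citep{Papadatos}, an unbiased estimator is obtained by differentiating
the carrier density. Define
\[
U=R(S,W)/H(S,W).
\]

\begin{proposition}\label{prop:U}
We have $\E(U\mid S)=\mu$ and $\E[(U-\mu)^2\mid S]\leqslant2(\mu+1)^2/(n-5)$. In particular,
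$U$ is the UMVUE of $\mu$.
\end{proposition}

\begin{proof}
Given $S=s$, the density $h$ of $W$ is proportional to $e^{-\mu w}H(s,w)$, so that
$U-\mu=h'(W)/h(W)$. By Lemma \ref{lem:g}(a), $h$ is the convolution of the gamma density
$h_0$ with shape $\nu>2$ and rate $\mu+1$ and a probability measure. Hence $\int h'=0$. By the
Cauchy--Schwarz inequality,
$\int(h')^2/h\leqslant\int(h_0')^2/h_0=(\mu+1)^2/(\nu-2)$. The last assertion follows from
completeness.
\end{proof}

The sign of $U$ is governed by the functions
\[
r_\kappa(x)=\varphi'(x)+\sum_{j\geqslant1}\frac{\kappa^j}{j!}\,I^{j-1}\varphi(x),
\qquad\kappa\geqslant0,
\]
which are continuous and strictly increasing in $\kappa$. Set
\begin{align}\label{gamma}
\kappa_*=\inf\{\kappa:\ r_\kappa\geqslant0\text{ on }\mathbb R\},\qquad
\gamma_*=\frac{\sqrt{\pi^2/6-1}}{\kappa_*},\qquad M=n^{5/2}.
\end{align}
Since $r_0(1)<0$, we have $\kappa_*>0$. Also $\kappa_*\leqslant1$, because
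$r_1(x)\geqslant(1-x)\varphi(x)\geqslant0$ for $x\leqslant1$, and
$r_1(x)\geqslant-\varphi(1)+I\varphi(1)/2>0$ for $x\geqslant1$. Numerically,
$\kappa_*\approx0.495$ and $\gamma_*\approx1.62$; the proofs do not use these values.

\begin{proposition}\label{prop:sign}
The following hold for all large $n$.
\begin{enumerate}
\item[(i)] Fix $0<\theta<\gamma_*$. If $w>0$ and either $s\leqslant\theta M$ or
$w\leqslant n/4$, then $R(s,w)>0$. If in addition $w\geqslant1$ and $s\leqslant n^3$, then
$R(s,w)\geqslant e^{-Cn\log n}$.
\item[(ii)] Fix $\theta>\gamma_*$. There are a constant $\epsilon>0$ and numbers
$w_0\asymp n$ such that $R(s,w)\leqslant-\epsilon/n$ whenever $s\geqslant\theta M$ and
$|w-w_0|\leqslant\epsilon\sqrt n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\kappa=\sqrt{\pi^2/6-1}/\theta$. By \eqref{q}, $q_j(\theta M)v_n^{j/2}$ tends to
$\kappa^j/j!$ and is at most $C^j/j!$. Lemma \ref{lem:g}(b) then gives, locally uniformly in
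$x$,
\begin{align}\label{limit}
v_nR(\theta M,m_n+x\sqrt{v_n})
=\widetilde g'(x)+\sum_{j\geqslant1}q_j(\theta M)v_n^{j/2}I^{j-1}\widetilde g(x)
\longrightarrow r_\kappa(x).
\end{align}
Recall that $R$ is nonincreasing in $s$. If $\theta>\gamma_*$, then $r_\kappa(x_0)<0$ for some
$x_0$, and (ii) holds with $w_0=m_n+x_0\sqrt{v_n}$.

If $\theta<\gamma_*$, then $r_\kappa>0$ everywhere. Choose $x_1>0$ with
$|\varphi'|\leqslant\kappa^2/8$ on $[x_1,\infty)$. On $[-1,x_1]$, the left side of
\eqref{limit} is eventually at least some $c>0$. On $[x_1,\infty)$, keeping only
$\widetilde g'$ and the term $j=2$ shows that it is at least $-\kappa^2/8+\kappa^2/4-o(1)$.
Thus $R\geqslant c/n$ for $s\leqslant\theta M$ and $w\geqslant m_n-\sqrt{v_n}$.

There remains the range $0<w\leqslant m_n-\sqrt{v_n}$, which includes $0<w\leqslant n/4$. There
$g'\geqslant0$ by Lemma \ref{lem:g}(c), so $R\geqslant q_2(s)Ig(w)>0$ for every $s$. To finish,
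use $q_2(n^3)\sim n^{-2}/2$ and Lemma \ref{lem:g}(a).
\end{proof}

The obvious nonnegative modification of $U$ is $U^+$.

\begin{corollary}\label{cor:plus}
For fixed $\mu,\lambda>0$, we have $\E(U^+)-\mu=\exp\{-[\gamma_*\lambda+o(1)]n^{5/2}\}$.
\end{corollary}

\begin{proof}
The bias equals $\E(U^-)$. For $\theta<\gamma_*$, it is at most $C\,\Prob(S>\theta M)$, by
Propositions \ref{prop:U} and \ref{prop:sign}(i). Apply \eqref{tail} with $\lambda'$ close to
$\lambda$. For $\theta>\gamma_*$, integrate $U^-$ over $\theta M\leqslant s\leqslant\theta M+1$,
$|w-w_0|\leqslant1$. Propositions \ref{prop:density} and \ref{prop:sign}(ii) give
$\E(U^-)\geqslant e^{-\lambda\theta M-Cn}$.
\end{proof}

Uniformly over all parameters, the bias is much larger, and $U^+$ has the optimal order.

\begin{theorem}\label{thm:global}
Let $a=b$. Then $\cB_n((0,\infty)^2)\geqslant1/(8\sqrt n)$ for every $n\geqslant1$. For
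$n\geqslant6$, the bias of $U^+$ is at most $C/\sqrt n$ on $(0,\infty)^2$, with $C$ absolute.
\end{theorem}

\begin{proof}
Let $w_*$ be a mode of $g$. Since $R^-\leqslant(g')^-$ and $H\geqslant g$,
\[
\E(U^-\mid S)\leqslant
\frac{\int_{w_*}^\infty e^{-\mu w}[-g'(w)]\,dw}{\int_0^{w_*}e^{-\mu w}g(w)\,dw}
\leqslant\frac{g(w_*)}{Ig(w_*)} .
\]
The right side is free of the parameters and is $O(n^{-1/2})$ by Lemma \ref{lem:g}.

For the lower bound, put $h=n^{-1/2}$ and suppose that $\widehat\mu\geqslant0$ has absolute
bias at most $h/8$ everywhere. For $j=0,1,2$, take $\mu^{(j)}=\varepsilon+jh$ and
$\lambda^{(j)}=\varepsilon^2(1+\mu^{(j)})$, and write $\E_j$ and $J_j$ for the corresponding
expectation and normalizing constant. These three points are equally spaced on a line. As
$\widehat\mu\geqslant0$, the Cauchy--Schwarz inequality gives
\[
[\E_1(\widehat\mu)]^2\leqslant(J_0J_2/J_1^2)^n\,\E_0(\widehat\mu)\,\E_2(\widehat\mu).
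\]
By \eqref{J}, as $\varepsilon\to0$, $\log(J_0J_2/J_1^2)$ tends to the second difference of
$\log\Gamma(x)-x\log x$ at $1,1+h,1+2h$. This is at most $h^2$, because
$\psi^{(1)}(x)-1/x\leqslant1/x^2$. We obtain $(7/8)^2\leqslant e\,(1/8)(17/8)$, that is,
$49\leqslant17e$, which is false.
\end{proof}

\subsection{Case $a\neq b$}

Here the $Z_i$ are gamma variables. By Theorem 2.1 of \citet{Papadatos} and its proof, for
$n\geqslant4$ the UMVUE of $\mu$ exists and is positive. Hence $\cB_n(\Theta)=0$ for every
$\Theta$. The obstruction studied here is therefore caused by the weight $1+T(x)$, and we keep
$a=b$ in what follows.

\section{Asymptotic behavior of the least bias}\label{sec:main}

For $0<\alpha<\beta$, let
\[
\cK(\alpha,\beta)=\alpha K(\alpha/\beta),\qquad
K(y)=\int_0^1\frac{dx}{\sqrt{(1-x^2)(1-y^2x^2)}} .
\]
The function $\cK$ is continuous and homogeneous of degree one, and
$\cK(\alpha,\beta)>\pi\alpha/2$.

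\begin{theorem}\label{thm:main}
Let $a=b$ and $\Theta=[\mu_1,\mu_2]\times[\lambda_1,\lambda_2]$, where
$0<\mu_1<\mu_2<\infty$ and $0<\lambda_1<\lambda_2<\infty$. For every generator $T$,
\[
\lim_{n\to\infty}\frac{\log\cB_n(\Theta)}{n^{5/2}}=-\gamma_*\,\cK(\lambda_1,\lambda_2).
\]
Moreover, for each $\varepsilon>0$ there are nonnegative estimators $\widetilde\mu$, depending
on $\Theta$ and $\varepsilon$, such that for large $n$ and all $(\mu,\lambda)\in\Theta$,
\[
|\E(\widetilde\mu)-\mu|\leqslant e^{-[\gamma_*\cK(\lambda_1,\lambda_2)-\varepsilon]n^{5/2}},
\qquad
\E(\widetilde\mu-\mu)^2\leqslant\frac{2(\mu+1)^2}{n-5}+e^{-cn^{5/2}} .
\]
\end{theorem}

The proof occupies the next three subsections.

\subsection{Three lemmas on exponential sums}

An exponential sum with exponents in $[\alpha,\beta]$ is a finite real combination
$F(s)=\sum_jc_je^{-p_js}$ with $p_j\in[\alpha,\beta]$. We write $\|F\|=\sum_j|c_j|$, and note
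that this norm is submultiplicative.

The first lemma is the classical choice of nodes in Zolotarev's rational approximation
problem; see \citet{BT}. We include a proof for the normalization needed here.

\begin{lemma}\label{lem:nodes}
Fix $0<\alpha<\beta$. As $\tau\to\infty$, there are $N\asymp\tau$ distinct points
$p_j\in[\alpha,\beta]$ with $\sum_j2/p_j\sim\tau$ such that
$B(z)=\prod_j(p_j-z)/(p_j+z)$ satisfies
\[
\max_{[\alpha,\beta]}|B|\leqslant e^{-[\cK(\alpha,\beta)-o(1)]\tau},\qquad
\max_j\prod_{i\ne j}\Big|\frac{p_i+p_j}{p_i-p_j}\Big|\leqslant e^{[\cK(\alpha,\beta)+o(1)]\tau}.
\]
\end{lemma}

\begin{proof}
Let $\varpi(dt)=[(t^2-\alpha^2)(\beta^2-t^2)]^{-1/2}dt$ on $[\alpha,\beta]$, and let
$k_x(t)=\log|(t+x)/(t-x)|$. The substitution $u=t^2$ and the Cauchy transform of the arcsine
law give, for $z$ in the first quadrant and off $[\alpha,\beta]$,
\[
\frac d{dz}\int\log\frac{t+z}{t-z}\,\varpi(dt)
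=\int\frac{2t}{t^2-z^2}\,\varpi(dt)
=\frac\pi{\sqrt{(\alpha^2-z^2)(\beta^2-z^2)}} .
\]
The boundary values on $(\alpha,\beta)$ are purely imaginary. The potential is continuous,
since the density of $\varpi$ is in $L^{3/2}$. Integrating from $0$ and taking real parts, we
find $\int k_x\,d\varpi=\pi K(\alpha/\beta)/\beta$ for all $x\in[\alpha,\beta]$. Setting $z=0$
gives $\int(2/t)\,d\varpi=\pi/(\alpha\beta)$. After normalizing $\varpi$ to be a probability
measure, we thus have
\[
\int k_x\,d\varpi=\cK(\alpha,\beta)\,\tau_0\quad(\alpha\leqslant x\leqslant\beta),
\qquad\tau_0=\int\frac2t\,d\varpi .
\]

Take $N=\lceil\tau/\tau_0\rceil$, and let $p_j$ be the $j/N$ quantile of $\varpi$,
$1\leqslant j\leqslant N$. Then $\sum_j2/p_j\sim\tau$, and the $p_j$ cut $[\alpha,\beta]$ into
$N$ cells of mass $1/N$. The function $k_x$ is nonnegative, increases to the left of $x$ and
decreases to its right.

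For $x=p_j$, compare each $p_i$, $i\neq j$, with its adjacent cell on the side of $x$. This
gives $\sum_{i\ne j}k_x(p_i)\leqslant N\int k_x\,d\varpi$, which is the second bound. For
general $x$, compare each closed cell not containing $x$ with its endpoint nearest to $x$. At
most two cells are omitted. Their contribution to $\int k_x\,d\varpi$ is $o(1)$ uniformly in
$x$, because $\sup_x\int k_x^2\,d\varpi<\infty$. Hence
$-\log|B(x)|=\sum_ik_x(p_i)\geqslant N[\cK(\alpha,\beta)\tau_0-o(1)]$.
\end{proof}

Note that $|B|\leqslant1$ on $\operatorname{Re}z\geqslant0$. Also, for real $\omega$ and
$0<\zeta\leqslant\alpha/2$,
\begin{align}\label{B}
|B(-\zeta+i\omega)|\leqslant B(-\zeta),\qquad
1\leqslant\frac{\log B(-\zeta)}{\zeta\sum_j2/p_j}\leqslant1+C\zeta^2 .
\end{align}

The next lemma builds a sum with a late peak and small coefficients. It uses a variant of the
M\"untz--Legendre functions \citep{BEZ}.

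\begin{lemma}\label{lem:peak}
Fix $\Lambda>\cK(\alpha,\beta)$. For all large $\tau$, there are an exponential sum
$F\geqslant0$ with exponents in $[\alpha,\beta]$ and a point
$s_0\in[\tau,\Lambda\tau/\alpha]$ such that
\[
\|F\|\leqslant e^{\Lambda\tau},\qquad
\max_{s\geqslant0}\int_s^{s+1}F=\int_{s_0}^{s_0+1}F=1 .
\]
\end{lemma}

\begin{proof}
Choose $\xi>0$ so small that $2(1+\xi)\cK(\alpha/2+2\xi,\beta/2)<\Lambda$. Apply Lemma
\ref{lem:nodes} on $[\alpha/2+2\xi,\beta/2]$ with parameter $(1+\xi)\tau$. Let $F_0$ have
Laplace transform $B(z)/[(p_1-z)(p_2-z)]$. This rational function is $O(z^{-2})$ and has simple
poles at the $-p_j$, so $F_0$ is an exponential sum with exponents $p_j$. Its $j$th coefficient
has modulus at most $C\prod_{i\neq j}|(p_i+p_j)/(p_i-p_j)|$. Consequently
$F_1(s)=F_0(s)^2e^{4\xi s}$ has exponents in $[\alpha,\beta]$, and
$\|F_1\|\leqslant e^{\Lambda\tau}$.

Fourier inversion on the imaginary axis gives $|F_0|\leqslant C$ on $[0,\infty)$. Let
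$m=\max_{s\geqslant0}\int_s^{s+1}F_1$, attained at $s_0$. Evaluate the transform at $-\xi$ and
use \eqref{B}. Splitting the integral at $\tau$, and applying the Cauchy--Schwarz inequality on
unit intervals beyond $\tau$, we get
\[
c\,e^{\xi[1+\xi-o(1)]\tau}\leqslant\int_0^\infty F_0(s)e^{\xi s}\,ds
\leqslant Ce^{\xi\tau}+C\sqrt m\,e^{-\xi\tau}.
\]
Hence $me^{-4\xi\tau}\to\infty$. Since $m\leqslant Ce^{4\xi s_0}$, eventually $m\geqslant1$ and
$s_0\geqslant\tau$. Take $F=F_1/m$. Finally,
$1\leqslant\|F\|e^{-\alpha s_0}$ gives $s_0\leqslant\Lambda\tau/\alpha$.
\end{proof}

The last lemma is the counterpart of Lemma \ref{lem:peak}. It builds an almost nonnegative
function that is large beyond $\tau$ but has a very small Laplace transform on
$[\alpha,\beta]$.

\begin{lemma}\label{lem:step}
Fix $0<\Lambda<\cK(\alpha,\beta)$. There is $\eta\in(0,1)$ such that, for all large $\tau$,
some function $P$ on $\mathbb R$ has the following properties.
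\begin{enumerate}
\item[(a)] $P(s)=0$ for $s\leqslant\eta\tau$, and
$-e^{-\eta\tau}\leqslant P(s)\leqslant e^{\alpha s/4}$ for all $s$.
\item[(b)] $|P(s)|\leqslant e^{-\eta\tau}$ for $s\leqslant0.9\tau$, and
$P(s)\geqslant e^{\eta\tau}$ for $s\geqslant\tau$.
\item[(c)] $|\int P(s)e^{-\lambda s}\,ds|\leqslant e^{-\Lambda\tau}$ for
$\lambda\in[\alpha,\beta]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $0<\xi\leqslant\min(1/30,\alpha/4)$ with $(1-5\xi)\cK(\alpha-\xi,\beta)>\Lambda$. Apply
Lemma \ref{lem:nodes} on $[\alpha-\xi,\beta]$ with parameter $(1-5\xi)\tau$. Let $P_0$, vanishing
on $(-\infty,0]$, have Laplace transform $\beta B(z)/[z(z+\beta)]$.

Inversion on $\operatorname{Re}z=1/\tau$ gives $|P_0(s)|\leqslant C\tau e^{s/\tau}$. Now move the
contour to $\operatorname{Re}z=-\zeta$, with $\zeta=\tau^{-1/2}$. The pole at $0$ has residue
$1$, so \eqref{B} gives
\[
|P_0(s)-1|\leqslant C\zeta^{-1}\exp\big\{\zeta\,[(1-5\xi+o(1))\tau-s]\big\}.
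\]
Thus $P_0\geqslant1/2$ on $[(1-4\xi)\tau,\infty)$, and $|P_0|\leqslant C\tau$ everywhere. Put
\[
P(s)=P_0(s-\xi\tau)\,e^{\xi[s-(1-2\xi)\tau]},\qquad\eta=\xi^2/2 .
\]
For $s\leqslant(1-3\xi)\tau$ we have $|P(s)|\leqslant C\tau e^{-\xi^2\tau}$. For larger $s$,
$P(s)$ is positive, and it is at least $e^{2\xi^2\tau}/2$ when $s\geqslant\tau$. Also
$|P(s)|\leqslant e^{\xi s}$. This proves (a) and (b). The integral in (c) has modulus at most
$|B(\lambda-\xi)|/(\alpha-\xi)$, so (c) follows from Lemma \ref{lem:nodes}.
\end{proof}

\subsection{The lower bound}

Fix $\theta>\gamma_*$ and $\Lambda>\cK(\lambda_1,\lambda_2)$. For large $n$ we construct a
finite sum $\Psi(s,\ell)=\sum_jc_j\exp\{\mu^{(j)}\ell-\lambda^{(j)}s\}$, with
$(\mu^{(j)},\lambda^{(j)})\in\Theta$, such that
\begin{align}\label{Psi}
\Psi\geqslant0,\qquad\sum_j|c_j|\leqslant e^{[\Lambda\theta+o(1)]M},\qquad
\iint\Psi AR\,d\ell\,ds\leqslant-\tfrac14 .
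\end{align}

This suffices. Let $\widehat\mu\geqslant0$ have finite mean on $\Theta$. By conditioning, we may
assume that it is a function of $(S,L)$. Propositions \ref{prop:density} and \ref{prop:U} give
\[
\sum_jc_jJ(\mu^{(j)},\lambda^{(j)})^n\,
\big[\E_{\mu^{(j)},\lambda^{(j)}}(\widehat\mu)-\mu^{(j)}\big]
=\iint\Psi A\,(\widehat\mu H-R)\,d\ell\,ds\geqslant\tfrac14 .
\]
Since $J$ is bounded on $\Theta$, we get $\cB_n(\Theta)\geqslant e^{-[\Lambda\theta+o(1)]M}$.
Letting $\theta\downarrow\gamma_*$ and $\Lambda\downarrow\cK(\lambda_1,\lambda_2)$ proves the
lower bound in Theorem \ref{thm:main}.

\paragraph{The peak in $s$.}
Choose $\beta\in(\lambda_1,\lambda_2)$ with $\cK(\lambda_1,\beta)<\Lambda$. Let $F$ and $s_0$ be
given by Lemma \ref{lem:peak} on $[\lambda_1,\beta]$, with $\tau=\theta M+n^2$. Let $\epsilon$
and $w_0$ be as in Proposition \ref{prop:sign}(ii). Put
\[
s_1=2\Lambda\tau/\lambda_1\geqslant2s_0,\qquad d=\lceil n^{9/4}\rceil,\qquad
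t=n\log(s_1/n)-\ell=w+n\log(s_1/s).
\]
Let $t_0=w_0+n\log(s_1/s_0)$, so that $t_0\asymp n$, and define
\[
\mathcal W=\{t:|t-t_0|\leqslant\epsilon\sqrt n/2\},\qquad
\mathcal S=\{s:|s-s_0|\leqslant\epsilon_1n^2\},\qquad\epsilon_1=\min(1,\epsilon\theta/4).
\]
For $s\in\mathcal S$ we have $\theta M\leqslant s\leqslant s_1$ and
$|n\log(s/s_0)|\leqslant\epsilon\sqrt n/2$. Therefore
\begin{align}\label{negative}
R(s,w)\leqslant-\epsilon/n\qquad\text{if }s\in\mathcal S\text{ and }t\in\mathcal W .
\end{align}

\paragraph{The factor in $\ell$.}
Let $h=(\mu_2-\mu_1)/(2d)$ and $u(t)=\sqrt{1-e^{-ht}}$. Let $u_-<u_+$ be the values of $u$ at
the endpoints of $\mathcal W$. With $\mathcal T_d$ the Chebyshev polynomial of degree $d$, define
\[
Q(u)=\mathcal T_d\big(1+\tfrac12(u-u_-)(u_+-u)\big),\qquad
\chi(t)=e^{-\mu_1t}\,[Q(u(t))+Q(-u(t))]^2 .
\]
The expression in square brackets is a real polynomial of degree at most $d$ in $u^2$, hence in
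$e^{-ht}$. So $\chi$ is defined and nonnegative on all of $\mathbb R$, and it is an exponential
sum with exponents in $[\mu_1,\mu_2]$. The absolute values of the coefficients of
$\mathcal T_d$ sum to at most $3^d$, whence $\|\chi\|\leqslant e^{Cd}$.

We have $|Q|\leqslant1$ on $[-1,1]\setminus[u_-,u_+]$. On $\mathcal W$, $u'(t)\asymp(nd)^{-1/2}$.
Hence $u_+-u_-\asymp d^{-1/2}$, and $(u-u_-)(u_+-u)\asymp1/d$ when $|t-t_0|\leqslant1$. Recall
that $\mathcal T_d(1+y)=\cosh[d\operatorname{arccosh}(1+y)]$, and that
$\operatorname{arccosh}(1+y)\asymp\sqrt y$ for $0<y\leqslant1$. Since $n=o(\sqrt d)$, we obtain
\begin{equation}\label{chi}
\begin{aligned}
\chi(t)&\leqslant4e^{-\mu_1t}&&\text{for }t\geqslant0,\ t\notin\mathcal W,\\
\chi(t)&\leqslant e^{C\sqrt d}e^{-\mu_1t}&&\text{for }t\geqslant0,\\
\chi(t)&\geqslant e^{c\sqrt d}&&\text{for }|t-t_0|\leqslant1 .
\end{aligned}
\end{equation}

\paragraph{Integration in $\ell$.}
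Set
\[
\Xi(s)=A(s)\int_0^\infty\chi\big(w+n\log(s_1/s)\big)R(s,w)\,dw .
\]
For $s\leqslant s_1$ we have $t\geqslant0$. Once $n\mu_1\geqslant1$, \eqref{crude} also gives
\[
A(s)\int_0^\infty e^{-\mu_1t}|R|\,dw\leqslant A(s)(s/s_1)^{n\mu_1}e^{Cn}\leqslant e^{Cn\log n}.
\]
Combine this with \eqref{negative}, \eqref{chi}, $A\geqslant1$ and $n\log n=o(\sqrt d)$. It
follows that
\begin{align}\label{Xi1}
|\Xi(s)|\leqslant e^{C\sqrt d}\quad(s\leqslant s_1),\qquad
\Xi(s)\leqslant-\frac\epsilon ne^{c\sqrt d}+e^{Cn\log n}\leqslant-1\quad(s\in\mathcal S).
\end{align}
For $s\geqslant s_1$, we have $\chi(t)\leqslant\|\chi\|e^{-\mu_1w}(s/s_1)^{n\mu_2}$ and
$A(s)\leqslant(2s)^n$. Thus
\begin{align}\label{Xi2}
|\Xi(s)|\leqslant e^{Cd}(s/s_1)^{n(\mu_2+1)}\leqslant e^{Cd}e^{\lambda_1(s-s_1)/2}
\qquad(s\geqslant s_1).
\end{align}

\paragraph{Localization in $s$.}
Define
\[
\vartheta(s)=\big[4\cdot2^{-s/s_0}(1-2^{-s/s_0})\big]^d=\big[1-(1-2^{1-s/s_0})^2\big]^d .
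\]
This is an exponential sum with $\|\vartheta\|\leqslant8^d$. Its exponents lie in
$[0,\lambda_2-\beta]$ for large $n$, since $d/s_0\to0$. On $[0,\infty)$ we have
$0\leqslant\vartheta\leqslant1$. Moreover, $\vartheta\geqslant1/2$ on $[s_0,s_0+1]$, and
$\vartheta\leqslant e^{-cd/n}$ outside $\mathcal S$, where $|1-s/s_0|\geqslant cn^{-1/2}$.

Take $\Psi(s,\ell)=F(s)\vartheta(s)\chi(n\log(s_1/n)-\ell)$. The first two conditions in
\eqref{Psi} hold, since $d=o(M)$ and the shift $n\log(s_1/n)>0$ only decreases the coefficients
of $\chi$. For the third, split the $s$-axis into $\mathcal S$, $(0,s_1]\setminus\mathcal S$ and
$(s_1,\infty)$. Lemma \ref{lem:peak}, \eqref{Xi1} and \eqref{Xi2} give
\[
\iint\Psi AR\,d\ell\,ds=\int_0^\infty F\vartheta\,\Xi\,ds
\leqslant-\frac12+(s_1+1)e^{-cd/n+C\sqrt d}+\frac2{\lambda_1}e^{\Lambda\tau+Cd-\lambda_1s_1}.
\]
The last two terms tend to zero, because $\sqrt d=o(d/n)$ and $\lambda_1s_1=2\Lambda\tau$. This
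proves \eqref{Psi}.

\subsection{Estimators attaining the bound}

Fix $0<\theta<\gamma_*$ and $0<\Lambda<\cK(\lambda_1,\lambda_2)$. Put $\tau=\theta M$, and let
$P$ and $\eta$ be given by Lemma \ref{lem:step} on $[\lambda_1,\lambda_2]$. We shall define
\[
V=U+\frac{\Delta(S,L)}{A(S)H(S,W)},\qquad\widetilde\mu=V^+,
\]
for a function $\Delta$ supported in $\{w\geqslant1\}$. Write
$\widehat\Delta(\mu,\lambda)=\int_0^\infty\!\int_{\mathbb R}e^{\mu\ell-\lambda s}\Delta\,d\ell\,ds$.
By Proposition \ref{prop:density}, the bias of $V$ is $J^{-n}\widehat\Delta$. All estimates
below are uniform on $\Theta$.

\paragraph{Covering the negative values.}
Put
\[
\rho(\ell)=\max\{\tau,\ ne^{\ell/n+1/4}\},\qquad\Delta_0(s,\ell)=P(s-\rho(\ell)+\tau).
\]
From the definition of $w$,
\begin{align}\label{rho}
w\geqslant n/4+n\log(s/\rho),\qquad\text{and}\qquad
s<\rho\ \text{ implies }\ s<\tau\ \text{ or }\ w<n/4 .
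\end{align}
Let $\ell_0=n\log(\tau/n)-n/4$. Then $\rho(\ell)-\tau\geqslant(\tau/n)(\ell-\ell_0)^+$, and
Lemma \ref{lem:step}(c) gives
\begin{align}\label{D0}
|\widehat\Delta_0|\leqslant e^{-\Lambda\tau}\int_{\mathbb R}
e^{\mu\ell-\lambda[\rho(\ell)-\tau]}\,d\ell\leqslant e^{-\Lambda\tau+Cn\log n}.
\end{align}

\paragraph{Moving the correction into the sample space.}
The part $\Delta_1=\Delta_0\mathbf 1_{\{w<1\}}$ has to be replaced. Suppose that
$\Delta_1(s,\ell)\neq0$. For large $n$, \eqref{rho} forces $s<0.9\rho$. Hence
\[
\eta\tau<s-\rho+\tau<\tau-0.1\rho\leqslant0.9\tau ,
\]
and in particular $\rho<10\tau$. By Lemma \ref{lem:step}(b) and \eqref{rho}, it follows that
\begin{align}\label{D1}
|\Delta_1|\leqslant e^{-\eta\tau},\qquad\eta\tau\leqslant s\leqslant9\tau,\qquad
-n\log(10/\eta)\leqslant w<1 .
\end{align}
Consequently $|\widehat\Delta_1|\leqslant e^{Cn\log n}$.

Now let $j_0=\lceil n^2\log n\rceil$ and $j_1=\lceil M/\sqrt{\log n}\rceil$, and define
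\[
\Pi(y)=\sum_{j=j_0}^{j_1}\binom{j_1}jy^j(1-y)^{j_1-j}=\sum_{j=j_0}^{j_1}e_jy^j,\qquad
\Delta_2(s,\ell)=\sum_{j=j_0}^{j_1}e_j\,\Delta_1(s,\ell+j/n).
\]
Then $\sum_j|e_j|\leqslant3^{j_1}=e^{o(M)}$, so $|\Delta_2|\leqslant e^{-\eta\tau+o(M)}$. By
\eqref{D1}, $\Delta_2\ne0$ requires $s\geqslant\eta\tau$ and
$w\geqslant j_0/n-n\log(10/\eta)\geqslant1$. Furthermore,
$\widehat\Delta_2=\Pi(e^{-\mu/n})\widehat\Delta_1$, and
\begin{align}\label{Pi}
0\leqslant1-\Pi(e^{-\mu/n})\leqslant2^{j_1}(\mu_2/n)^{j_1-j_0}
=\exp\{-[1+o(1)]M\sqrt{\log n}\}.
\end{align}

Set $\Delta=\Delta_0-\Delta_1+\Delta_2$. It is supported in
$\{w\geqslant1,\ s\geqslant\eta\tau\}$. By Lemma \ref{lem:step}, for large $n$,
\begin{align}\label{Delta}
-e^{-\eta\tau/2}\leqslant\Delta\leqslant2e^{\lambda_1s/4}\ \text{ everywhere},\qquad
\Delta\geqslant e^{\eta\tau}-1\ \text{ where }s\geqslant\rho .
\end{align}
From \eqref{D0} and \eqref{Pi},
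\begin{align}\label{biasV}
|\E(V)-\mu|=J^{-n}\,|\widehat\Delta_0-[1-\Pi(e^{-\mu/n})]\widehat\Delta_1|
\leqslant e^{-\Lambda\tau+Cn\log n}.
\end{align}

\paragraph{Sign of $V$.}
We claim that $AR+\Delta\geqslant0$ for $s\leqslant n^3$ and $w>0$. If $s\geqslant\rho$, then
$AR\geqslant-e^{Cn\log n}$ by \eqref{crude}, while $\Delta\geqslant e^{\eta\tau}-1$. If
$s<\rho$, then $R>0$ by \eqref{rho} and Proposition \ref{prop:sign}(i). In this case either
$w<1$ and $\Delta=0$, or $w\geqslant1$ and
$AR\geqslant e^{-Cn\log n}>e^{-\eta\tau/2}\geqslant-\Delta$. This proves the claim, so
$V\geqslant0$ on $\{S\leqslant n^3\}$.

\paragraph{Bias and mean square error.}
By \eqref{crude}, \eqref{Delta} and the support of $\Delta$,
\[
\E(V-U)^2=J^{-n}\iint\frac{\Delta^2}{AH}\,e^{\mu\ell-\lambda s}\,d\ell\,ds
\leqslant e^{Cn\log n}\int_{\eta\tau}^\infty s^{n\mu_2}e^{-\lambda_1s/2}\,ds\leqslant e^{-cM}.
\]
Since $|V^+-\mu|\leqslant|V-\mu|$, Proposition \ref{prop:U} and Minkowski's inequality give the
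stated mean square error. Finally, by \eqref{tail},
\[
0\leqslant\E(\widetilde\mu)-\E(V)=\E(V^-)\leqslant[\E(V^2)\,\Prob(S>n^3)]^{1/2}\leqslant e^{-cn^3}.
\]
Together with \eqref{biasV}, this gives
$|\E(\widetilde\mu)-\mu|\leqslant e^{-[\Lambda\theta-o(1)]M}$. Taking $\theta$ close to
$\gamma_*$ and $\Lambda$ close to $\cK(\lambda_1,\lambda_2)$ completes the proof of Theorem
\ref{thm:main}. \qed

\begin{corollary}\label{cor:general}
Let $a=b$, and let $\Theta\subset(0,\infty)^2$ have nonempty interior. Then $\cB_n(\Theta)>0$
for every $n\geqslant1$, so no nonnegative estimator of $\mu$ is unbiased on $\Theta$. If
$\Theta$ is also compact, then $-\log\cB_n(\Theta)\asymp n^{5/2}$ as $n\to\infty$.
\end{corollary}

\begin{proof}
The quantity $\cB_n(\Theta)$ is nondecreasing in $\Theta$. It is nonincreasing in $n$, since
observations can be discarded. Apply Theorem \ref{thm:main} to a rectangle inside $\Theta$ and,
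in the compact case, to a rectangle containing $\Theta$.
\end{proof}

\begin{remark}
By Corollary \ref{cor:plus}, the bias of $U^+$ at a point with $\lambda=\lambda_1$ has exponent
$\gamma_*\lambda_1$. The optimal exponent is larger by the factor $K(\lambda_1/\lambda_2)$, which
exceeds $\pi/2$ and tends to $\pi/2$ as $\lambda_2\to\infty$. The exponent does not depend on
$[\mu_1,\mu_2]$, although the $o(1)$ term may.
\end{remark}

\section{Bias bounds for particular distributions}\label{sec:examples}

We now apply the results to the eight distributions in Table 1 of \citet{VNS}.

\paragraph{Distributions of weighted Lindley type.}
These have generators $x$, $1/x$, $\log(1+x)$ and $e^x-1$, with shape $\phi=\mu$ and rate
$\lambda$. Theorems \ref{thm:global} and \ref{thm:main} apply to $\phi$ as stated, with the same
constants for all four. In particular, an analytic, jackknife or bootstrap correction that keeps
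the estimate of $\phi$ nonnegative cannot remove the bias on any open set of parameters. Nor can
it make the bias $o(n^{-1/2})$ uniformly over all parameters. On a fixed compact set, however,
there are nonnegative estimators with bias $\exp(-cn^{5/2})$, far below any power of $1/n$. The
estimators constructed here for that purpose are not of closed form.

\paragraph{Distributions of weighted Nakagami type.}
These have generators $x^2$, $1/x^2$, $\log(1+x^2)$ and $e^{x^2}-1$, with $m=\mu\geqslant1/2$
and $\Omega=\mu/\lambda$. Theorem \ref{thm:main} applies to rectangles in $(m,m/\Omega)$. By
Corollary \ref{cor:general}, the least bias of a nonnegative estimator of $m$ has logarithm of
order $-n^{5/2}$ on every nondegenerate compact rectangle in $(m,\Omega)$. The lower bounds on
these sets hold a fortiori for estimators with values in $[1/2,\infty)$, but we do not claim
that they are sharp for that smaller class. The lower bound of Theorem \ref{thm:global} uses
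shapes near zero, so it does not apply under the restriction $m\geqslant1/2$.

\end{document}
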